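# Sampling the disturbance set in the computation of robust control invariant sets: Sharp bounds for Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph algorithm of Decardi-Nelson and Liu for robust control invariant sets (RCISs) builds one graph per disturbance value. The disturbance set must therefore be replaced by a finite sample, such as its vertices. This paper determines what a sample guarantees in the worst case over discrete-time systems of dimension $n\ge2$ with additive disturbances and Lipschitz constant $L>1$, when a fixed relaxation of the state constraint is allowed. First, a covering condition is shown to be necessary and sufficient for a sample to certify a disturbance set. The condition is then solved for boxes in the infinity norm. The vertices certify exactly the fraction $2-L$ of the box if $L<2$, and no positive fraction otherwise. The least number of points of the box that certify a fraction $c\in(0,1)$ is exactly $\lceil (L-c)/(1-c)\rceil^n$. The lower bound holds even if the sample is tailored to the system. The graph algorithm also lets the input depend on the current disturbance, and the resulting loss is determined exactly for the class of systems with arbitrary compact input sets. Finally, three examples illustrate the results.

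**Keywords:** Nonlinear systems; Invariant sets; Disturbance sampling; Lower bounds; Graph algorithms.

## 1 Introduction

A robust control invariant set (RCIS) is a set in which feedback can hold the state for every admissible disturbance. Such sets underlie constraint satisfaction in robust control and model predictive control [1]. Their definition involves a continuum of disturbance values, whereas many numerical methods examine only finitely many.

For linear systems with convex constraints, it is enough to examine the vertices of a polytopic disturbance set [2]. For monotone systems, the maximal disturbances are enough [3]. Finite samples are also used for general nonlinear systems, for example in the scenario trees of multi-stage predictive control [4], although neither argument applies there.

Decardi-Nelson and Liu [5] compute RCISs by building a symbolic image [6] for each constant disturbance and retaining the cells that survive in all of these graphs. The cost grows with the number of graphs, and they give a transformation that reduces this number. In both of their examples, one of which is nonlinear, they use only vertices, on the ground that the disturbance enters affinely. Their later work [7] reduces the number of cells for systems without disturbances. Pola and Tabuada [8] justified discretized disturbances under an incremental stability assumption. Set-valued methods, such as that of Rungger and Tabuada [9] for linear systems, avoid the issue by accounting for every disturbance value. We are not aware of an earlier necessary and sufficient condition for a sample to be adequate for Lipschitz systems, or of an exact bound on its size.

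This paper supplies both, for additive disturbances, dimension $n\ge2$ and Lipschitz constant $L>1$. Up to a fixed relaxation of the state constraint, invariance under a sample $S$ implies invariance under $W$ for all such systems if and only if
$$W+Lr\mathbb B\subseteq S+r\mathbb B\quad\text{for some } r\ge0 .$$
For a box in the infinity norm and $q>L$, a grid with $q$ values per axis certifies the fraction $(q-L)/(q-1)$. No set of fewer than $(q+1)^n$ points of the box certifies more. For each larger fraction and each relaxation, all these sets fail on one smooth system that has no inputs and a convex state constraint. We also show that the limit of the algorithm in [5] need not be an RCIS, and we determine exactly what that limit guarantees.

The sufficiency proof feeds the rounding error back, as in sigma-delta quantization [10] and approximate simulation [8]. Related covering conditions and the threshold $L^n$ appear in data-rate theorems [11, 12], where it is the controller that has a finite alphabet. The main contribution here is the converse for disturbance samples, together with the exact constants.

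Section 2 formulates the problem and identifies the limit of the graph algorithm. Section 3 proves the sampling condition, its converse and the bounds on the number of graphs. Section 4 contains the examples, and Section 5 concludes.

**Notation.** We fix a norm $\|\cdot\|$ on $\mathbb R^n$ with closed unit ball $\mathbb B$. Distances and Lipschitz constants refer to this norm. Sums of sets are Minkowski sums. Smooth means $C^\infty$. For $q\ge2$, the grid $S_q\subset[-1,1]^n$ has $q$ equally spaced values per axis, including $\pm1$. Thus $S_2$ is the vertex set.

## 2 Preliminaries

### 2.1 System description and problem formulation

We consider systems
$$x^+=f(x,u)+w,\qquad x\in X\subset\mathbb R^n,\quad u\in U\subset\mathbb R^m. \tag{1}$$

**Assumption 1 (Compactness).** The sets $X$ and $U$, and all disturbance sets and samples, are nonempty and compact.

**Assumption 2 (Lipschitz dynamics).** The map $f:\mathbb R^n\times U\to\mathbb R^n$ is continuous, and $f(\cdot,u)$ is $L$-Lipschitz for every $u\in U$.

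**Definition 1 (Robust control invariant set [1]).** A set $R\subseteq X$ is an RCIS for the disturbance set $D$ if, for every $x\in R$, there is $u\in U$ with $f(x,u)+D\subseteq R$. The largest such set is denoted by $R_D(X)$.

**Definition 2 (Certification).** Given $L$, a sample $S$ *certifies* $W$ if there is a tolerance $\eta\ge0$ such that
$$R_S(X)\neq\emptyset\ \Longrightarrow\ R_W(X+\eta\mathbb B)\neq\emptyset$$
for all $f$, $X$ and $U$ satisfying Assumptions 1 and 2.

A tolerance is unavoidable in general, as $f=0$ and $X=S$ show. Definition 2 asks only for nonemptiness and allows any finite tolerance, which strengthens the lower bounds. Our positive results give an explicit invariant set and an explicit tolerance.

### 2.2 Graph construction and its limit

We recall Algorithm 1 of [5], with exact cell images and a finite sample $S$. It starts from $X_0=X$. At iteration $k$, the set $X_{k-1}$ is divided into finitely many closed cells, whose maximal diameter tends to zero as $k\to\infty$. For each $s\in S$, the graph $G_s$ has an edge $B\to B'$ whenever $f(B,U)+s$ meets $B'$. A cell is retained if an infinite path starts from it in every $G_s$. The union of the retained cells is $X_k$.

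Let $K_S(X)$ be the largest set $K\subseteq X$ such that
$$\forall x\in K\quad\forall s\in S\quad\exists u\in U:\qquad f(x,u)+s\in K. \tag{2}$$
The next lemma is the convergence result of [5], with the order of the quantifiers made explicit.

**Lemma 1.** *Under Assumptions 1 and 2, $\bigcap_kX_k=K_S(X)$.*

*Proof.* Suppose that $K$ satisfies (2) and $K\subseteq X_{k-1}$. For $x\in K$ and $s\in S$, some trajectory from $x$ stays in $K$ under the constant disturbance $s$. Hence every cell containing $x$ starts an infinite path in $G_s$. This gives $K\subseteq X_k$.

Conversely, let $x\in\bigcap_kX_k$ and $s\in S$. At iteration $k$, a retained cell containing $x$ has an outgoing edge in $G_s$. So there are $x_k$ in that cell and $u_k\in U$ with $f(x_k,u_k)+s\in X_{k-1}$. We have $x_k\to x$, and $u_k\to u\in U$ along a subsequence. The sets $X_k$ are closed and nested, so $f(x,u)+s\in\bigcap_kX_k$. ∎

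Without inputs, $K_S(X)=R_S(X)$. With inputs, (2) gives the controller a preview of the disturbance, which is known to enlarge invariant sets [13].

For example, let $x^+=2x+u+w$ with $X=U=[-1,1]$. The set $\{0\}$ satisfies (2) for every $S\subseteq[-1,1]$. However, a disturbance $\pm1$ chosen after $u$ forces $|x^+|\ge\max\{1,2|x|\}$, so there is no nonempty RCIS for $[-1,1]$. Theorem 3 of [5] must therefore be read as a statement about (2). We treat sampling first and return to the preview in Section 3.4.

## 3 Main results

We first give a sufficient condition for certification and then prove that it is necessary. The bounds on the number of graphs follow by solving the condition.

### 3.1 Sampling condition

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $r\ge0$ satisfies*
$$W+Lr\mathbb B\subseteq S+r\mathbb B. \tag{3}$$
*If $R\subseteq X$ is an RCIS for $S$, then $R+r\mathbb B$ is an RCIS for $W$ in $X+r\mathbb B$.*

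*Proof.* Given $x\in R+r\mathbb B$, choose $y\in R$ with $\|x-y\|\le r$. Choose $u$ with $f(y,u)+S\subseteq R$. Then
$$f(x,u)+W\subseteq f(y,u)+Lr\mathbb B+W\subseteq f(y,u)+S+r\mathbb B\subseteq R+r\mathbb B.\qquad∎$$

The proof uses the Lipschitz bound only on $X+r\mathbb B$. To obtain an RCIS inside the original constraint, one runs the sampled computation on $\{x:x+r\mathbb B\subseteq X\}$.

### 3.2 Necessity of the sampling condition

Suppose that (3) fails for every $r$. We will build a finite sequence of maps that vanish on $S$ but drive a trajectory with disturbances in $W$ far from $S$. These maps must then be combined into one time-invariant system, without increasing the Lipschitz constant and without creating other invariant sets.

We use the following cutoff functions. If $0\le\beta_0<\beta_1$ and $\ell>1/(\beta_1-\beta_0)$, there is a smooth $\ell$-Lipschitz function $\mathbb R^n\to[0,1]$ that equals $1$ on $\beta_0\mathbb B$ and has compact support in the interior of $\beta_1\mathbb B$. It is obtained by mollifying a piecewise linear function of the norm.

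For $n\ge2$, fix unit vectors $v,t$ and linear functionals $\pi,\lambda$ of norm one such that
$$\pi(v)=1,\qquad\lambda(v)=0,\qquad\lambda(t)=1.$$
The maps will be placed along the line spanned by $v$. The direction $t$ will be used to leave the constraint set.

**Lemma 2.** *Let $n\ge2$, $L>1$, $\omega>0$ and $\eta,\Delta\ge0$. Let $g_\alpha:\mathbb R^n\to\mathbb R^n$ be smooth $L$-Lipschitz maps with compact support, indexed by $\alpha=(i,j)\in\{1,\dots,I\}\times\mathbb Z/2^p\mathbb Z$. Write $\alpha^+=(i,j+1)$. For every sufficiently large $E$, there are points $z_\alpha$, a smooth $L$-Lipschitz map $a:\mathbb R^n\to\mathbb R^n$ and a compact convex set $X$ such that:*

1. *The balls $z_\alpha+E\mathbb B$ are disjoint, and $a(z_\alpha+e)=z_{\alpha^+}+g_\alpha(e)$ for $\|e\|\le E$.*
2. *$z_\alpha+\omega\mathbb B\subseteq X$, while $z_\alpha+e\notin X+\eta\mathbb B$ whenever $\lambda(e)>\omega+\eta$.*
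3. *Every infinite sequence $x_{k+1}=a(x_k)+\xi_k$ in $X+\eta\mathbb B$ with $\|\xi_k\|\le\Delta$ enters one of the balls $z_{(i,0)}+E\mathbb B$.*

*Proof.* Put $H=\omega+\eta+\Delta+1$ and $A=\max_{\alpha,e}\|g_\alpha(e)\|$. Take $E\ge A+H+\Delta$ so large that all supports lie in $E\mathbb B$, and put $E'=E+2H$.

*Step 1: a cyclic motion on the line.* We use the classical binary adding machine. Choose $\mu\in(0,1/2)$ with $L_0:=1/(1-2\mu)<L$, and put $\nu=\mu/(1-\mu)$. If $j$ has binary digits $d_0,\dots,d_{p-1}$, least significant first, set
$$\tau_{(i,j)}=i+\sum_{l=0}^{p-1}d_l\,\mu^{l+1}.$$

Consider distinct indices $\alpha=(i,j)$ and $\beta=(i',j')$. If $i\ne i'$, put $h=|i-i'|$. Otherwise put $h=\mu^{l+1}$, where $l$ is the first position at which the digits of $j$ and $j'$ differ. In both cases,
$$(1-\nu)h\le|\tau_\alpha-\tau_\beta|\le(1+\nu)h.$$
Adding one to both $j$ and $j'$ modulo $2^p$ leaves $h$ unchanged. Since $(1+\nu)/(1-\nu)=L_0$, we obtain
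$$|\tau_{\alpha^+}-\tau_{\beta^+}|\le L_0|\tau_\alpha-\tau_\beta|.$$

Multiply all $\tau_\alpha$ by a common factor so large that
$$L_0|\tau_\alpha-\tau_\beta|\le L\big(|\tau_\alpha-\tau_\beta|-2E'-2\big)\qquad(\alpha\neq\beta).$$
The intervals of radius $E'+1$ about the $\tau_\alpha$ are then disjoint. The function with value $\tau_{\alpha^+}$ on the interval about $\tau_\alpha$ is $L$-Lipschitz on their union. Interpolate it linearly, extend it by constants, and mollify it with a kernel supported in $[-1,1]$. The result is a smooth $L$-Lipschitz function $\theta$ that equals $\tau_{\alpha^+}$ on $[\tau_\alpha-E',\tau_\alpha+E']$.

*Step 2: the system.* Put $z_\alpha=\tau_\alpha v$ and $X=\operatorname{conv}\{z_\alpha\}+\omega\mathbb B$. Since $\lambda(z_\alpha)=0$, property 2 holds. The balls $z_\alpha+E'\mathbb B$ are disjoint.

Let $\chi$ be a $1/H$-Lipschitz cutoff that equals $1$ on $E\mathbb B$ and is supported in $E'\mathbb B$. Define
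$$a(x)=\theta(\pi(x))\,v+Ht+\sum_\alpha\big[g_\alpha(x-z_\alpha)-H\chi(x-z_\alpha)\,t\big].$$
This map is smooth, and
$$a(x)=\begin{cases}z_{\alpha^+}+g_\alpha(x-z_\alpha), & \|x-z_\alpha\|\le E,\\ z_{\alpha^+}+H\big(1-\chi(x-z_\alpha)\big)t, & E\le\|x-z_\alpha\|\le E',\\ \theta(\pi(x))\,v+Ht, & \text{elsewhere.}\end{cases} \tag{4}$$
Each expression is $L$-Lipschitz. So the derivative of $a$ has norm at most $L$ on a dense set, and by continuity everywhere. Hence $a$ is $L$-Lipschitz and property 1 holds.

*Step 3: trajectories that remain feasible.* If $x_1=a(x_0)+\xi_0\in X+\eta\mathbb B$, then $\lambda(a(x_0))\le\omega+\eta+\Delta<H$. This excludes the third case of (4). In the other two cases,
$$\|x_1-z_{\alpha^+}\|\le\max\{A,H\}+\Delta\le E.$$
From then on the first case applies at every step. The index $j$ advances by one each time, so it reaches zero. ∎

We can now defeat a whole compact family of samples with one system.

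**Theorem 2.** *Let $n\ge2$, $L>1$ and $\eta\ge0$, and let $W$ be a disturbance set. Let $\mathcal S$ be a nonempty family of samples that is compact in the Hausdorff metric. Suppose that (3) fails for every $S\in\mathcal S$ and every $r\ge0$. Then there are a smooth $L$-Lipschitz map $a$, a compact convex set $X$ and $\varepsilon>0$ such that the system $x^+=a(x)+w$ satisfies*
$$R_{S+\varepsilon\mathbb B}(X)\ne\emptyset\ \text{ for every } S\in\mathcal S,\qquad R_W(X+\eta\mathbb B)=\emptyset.$$

*Proof.* Choose $\omega$ with $S+\mathbb B\subseteq\omega\mathbb B$ for all $S\in\mathcal S$. Choose $\Delta$ with $W\subseteq\Delta\mathbb B$, and put $M=\omega+\eta+\Delta+1$.

*Step 1: one sample.* Fix $S\in\mathcal S$. The function
$$\varphi(r)=\max\{\operatorname{dist}(x,S):x\in W+Lr\mathbb B\}$$
is continuous, and $\varphi(r)>r$ for all $r\ge0$. Hence $\varphi(r)-r$ has a positive minimum on $[0,M]$. For a sufficiently large integer $J$, the numbers $r_j=jM/J$ therefore satisfy $\varphi(r_j)>r_{j+1}$ for $0\le j<J$.

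For these $j$, choose $y_j\in Lr_j\mathbb B$ and $w_j\in W$ such that
$$e_{j+1}:=y_j+w_j\quad\text{satisfies}\quad\operatorname{dist}(e_{j+1},S)>r_{j+1}.$$
Note that $y_0=0$. Put $y_J=Mt$, so that $\|y_J\|\le Lr_J$, and choose any $w_J\in W$.

For $1\le j\le J$, there is a $1/r_j$-Lipschitz cutoff $\chi_j$ with $\chi_j(e_j)=1$ whose compact support is disjoint from $S$. Define $g_0=0$ and $g_j=\chi_j\,y_j$. These maps are $L$-Lipschitz, and $g_j(e_j)=y_j$ for $j\ge1$. They all vanish on $S+2\varepsilon_S\mathbb B$ for some $\varepsilon_S\in(0,1]$.

*Step 2: all samples.* By compactness, the open Hausdorff balls of radius $\varepsilon_S$ about finitely many members $S^1,\dots,S^I$ cover $\mathcal S$. Let $\varepsilon$ be the least of these radii. Append zero maps to the $I$ sequences from Step 1 until they have a common length $2^p$, and call the resulting maps $g_{(i,j)}$. Apply Lemma 2 with $E$ larger than $\omega$ and than all the norms $\|e_j\|$.

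*Step 3: every sample passes.* Let $S\in\mathcal S$. For some $i$ we have $S+\varepsilon\mathbb B\subseteq S^i+2\varepsilon_{S^i}\mathbb B$. So $a$ maps all of $z_{(i,j)}+S+\varepsilon\mathbb B$ to the point $z_{(i,j+1)}$. Hence
$$\bigcup_j\big(z_{(i,j)}+S+\varepsilon\mathbb B\big)\subseteq X$$
is invariant for the disturbance set $S+\varepsilon\mathbb B$.

*Step 4: the true system fails.* Suppose that a nonempty set $R\subseteq X+\eta\mathbb B$ is invariant for $W$. By property 3, it contains a point of some ball $z_{(i,0)}+E\mathbb B$. From this point, apply the disturbances $w_0,\dots,w_J$ constructed for $S^i$. The state visits $z_{(i,j)}+e_j$ for $j=1,\dots,J$ and then reaches $z_{(i,J+1)}+Mt+w_J$. Since $\lambda(Mt+w_J)\ge M-\Delta>\omega+\eta$, this contradicts property 2. ∎

Taking $\mathcal S=\{S\}$ and combining the two theorems gives the characterization.

**Corollary 1.** *Let $n\ge2$ and $L>1$. A sample $S$ certifies $W$ if and only if (3) holds for some $r\ge0$.*

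### 3.3 Number of graphs

Condition (3) is unchanged when $S$, $W$ and $r$ are scaled together. We therefore normalize the disturbance box to $\mathbb B=[-1,1]^n$.

**Theorem 3.** *Use the infinity norm, and let $n\ge2$, $L>1$ and $c>0$.*

1. *The grid $S_q$ certifies $c\mathbb B$ if and only if*
$$c\le\frac{q-L}{q-1}.$$
*In that case the tolerance $1/(q-1)$ suffices.*
2. *For $c<1$, the least size of a sample $S\subseteq\mathbb B$ that certifies $c\mathbb B$ is*
$$N=\left\lceil\frac{L-c}{1-c}\right\rceil^{\,n}.$$
*For $c\ge1$, no finite subset of $\mathbb B$ certifies $c\mathbb B$.*
3. *For $c<1$ and every $\eta\ge0$, there is one smooth $L$-Lipschitz system without inputs, with $X$ convex, such that $R_{c\mathbb B}(X+\eta\mathbb B)=\emptyset$ while $R_S(X)\neq\emptyset$ for every sample $S\subseteq\mathbb B$ with fewer than $N$ points.*

*Proof.* For $r=1/(q-1)$ we have $S_q+r\mathbb B=qr\mathbb B$. Thus (3) holds with $W=c\mathbb B$ whenever $c\le(q-L)/(q-1)$.

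Conversely, let $q\ge1$ be an integer. Suppose that $S\subseteq\mathbb B$ has fewer than $(q+1)^n$ points and that $(c+Lr)\mathbb B\subseteq S+r\mathbb B$. Since $S\subseteq\mathbb B$,
$$c+Lr\le1+r. \tag{5}$$
The cube $(c+Lr)\mathbb B$ contains $(q+1)^n$ points at mutual distances at least $2(c+Lr)/q$. Two of them lie in the same set $s+r\mathbb B$, so
$$c+Lr\le qr. \tag{6}$$
Inequality (6) gives $r>0$ and $q>L$, and then (5) gives $c<1$. Combining the two,
$$c\le(q-L)r\le\frac{(q-L)(1-c)}{L-1}.$$
This is equivalent to $c(q-1)\le q-L$, and also to $q\ge(L-c)/(1-c)$.

Parts 1 and 2 now follow from Corollary 1. For the lower bound in part 2, take $q=\lceil(L-c)/(1-c)\rceil-1\ge1$.

The samples in $\mathbb B$ with fewer than $N$ points form a compact family, because this family is a continuous image of $\mathbb B^{N-1}$. None of them satisfies (3). Theorem 2 gives part 3. ∎

In particular, the $2^n$ vertices certify exactly the fraction $2-L$ when $1<L<2$. Adding points of the box brings no worst-case improvement until there are $3^n$ of them.

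The system in part 3 has no inputs. By Lemma 1, the graph algorithm returns a nonempty set on it for every choice of fewer than $N$ disturbance values in $\mathbb B$. This includes random choices and choices made with full knowledge of the system.

A slight inflation of the sample, in the spirit of Algorithm 2 of [5], only shifts the threshold. For $S=S_2+\varepsilon\mathbb B$ with $0\le\varepsilon<1$, condition (3) reads $r+\varepsilon\ge1$ and $c+Lr\le1+\varepsilon+r$. Hence this sample certifies $c\mathbb B$ exactly when $c\le2-L(1-\varepsilon)$.

In a general norm, the number of points needed to certify any ball at all is a classical covering number.

**Corollary 2.** *Let $n\ge2$ and $L>1$. The least size of a sample that certifies $c\mathbb B$ for some $c>0$ equals the least number of translates of $\operatorname{int}\mathbb B$ that cover $L\mathbb B$. This number exceeds $L^n$.*

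*Proof.* If $S$ is finite and $(c+Lr)\mathbb B\subseteq S+r\mathbb B$, then $r>0$. Comparing volumes gives $|S|>L^n$. Scaling by $L/(c+Lr)$ covers $L\mathbb B$ by $|S|$ balls of radius less than one.

Conversely, if $L\mathbb B\subseteq S+\operatorname{int}\mathbb B$, compactness gives $(L+c)\mathbb B\subseteq S+\mathbb B$ for some $c>0$. This is (3) with $r=1$. ∎

A finite open cover of $\mathbb B$ also covers $L\mathbb B$ when $L$ is close enough to one. For such $L$, the number in Corollary 2 is therefore the Levi–Hadwiger covering number of $\mathbb B$. It equals $2^n$ for the cube and $n+1$ for the Euclidean ball [14].

### 3.4 Guarantee of the graph algorithm for systems with inputs

By Lemma 1, the graph algorithm converges to $K_S(X)$. What this set guarantees depends on how the effect of the input varies with the state.

**Assumption 3 (Split dynamics).** The map $f$ is continuous and $f(x,u)=a(x)+b(x,u)$, where $a$ is $L_a$-Lipschitz and every $b(\cdot,u)$ is $L_b$-Lipschitz.

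For an input affine system, $b(x,u)=g(x)u$. In particular, $L_b=0$ when $g$ is constant. For a finite sample $S$ and $c>0$, define
$$\Phi(r)=\max_{\|\zeta\|\le L_ar}\operatorname{dist}(\zeta,S)+L_br+c .$$

**Theorem 4.** *Let $S$ be finite and $c>0$.*

1. *If Assumptions 1 and 3 hold and $\Phi(r)\le r$ for some $r\ge0$, then $K_S(X)+r\mathbb B$ is an RCIS for $c\mathbb B$ in $X+r\mathbb B$.*
2. *Suppose that $n\ge2$, $L_a>1$ and $\Phi(r)>r$ for all $r\ge0$. Then for every $\eta\ge0$ there is a system satisfying Assumptions 1 and 3 with $K_S(X)\ne\emptyset$ and $R_{c\mathbb B}(X+\eta\mathbb B)=\emptyset$. It is smooth in $x$, with $X$ convex and $U$ finite.*

*Proof.* For part 1, let $\|x-y\|\le r$ with $y\in K_S(X)$. Put $\zeta=a(x)-a(y)$, and let $s\in S$ be nearest to $\zeta$. By (2), there is $u$ with $y^+=f(y,u)+s\in K_S(X)$. This input does not depend on the actual disturbance. For every $w\in c\mathbb B$,
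$$\|f(x,u)+w-y^+\|\le\|\zeta-s\|+\|b(x,u)-b(y,u)\|+\|w\|\le\Phi(r)\le r.$$

For part 2, take $U=S$ and put
$$\sigma=\max_{s\in S}\|s\|,\qquad M=\sigma+\eta+2,\qquad P=(L_a+L_b)M+\sigma+c .$$
As in Theorem 2, choose $J$ so that $r_j=jM/J$ satisfies $\Phi(r_j)>r_{j+1}$ for $0\le j<J$. For these $j$, let $\zeta_j$ attain the maximum in $\Phi(r_j)$. For $u\in S$, let $\nu_j(u)$ be a unit vector with $\zeta_j-u=\|\zeta_j-u\|\,\nu_j(u)$.

For $1\le j\le J$ we have $r_j<\Phi(r_{j-1})\le P$. A difference of two cutoffs therefore gives a smooth, compactly supported, $1/r_j$-Lipschitz function $\psi_j:\mathbb R^n\to[0,1]$ with
$$\psi_j(0)=0,\qquad\psi_j(e)=1\quad\text{if }\Phi(r_{j-1})\le\|e\|\le P.$$
Define
$$g_j=\psi_j\,\zeta_j,\qquad b_j(e,u)=L_br_j\,\psi_j(e)\,\nu_j(u)\qquad(1\le j<J),$$
and $g_J=\psi_J\,Mt$. Choose $2^p>J$, and let all remaining $g_j$ and $b_j$ with $0\le j<2^p$ be zero. Every $g_j$ is $L_a$-Lipschitz, and every $b_j(\cdot,u)$ is $L_b$-Lipschitz.

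Apply Lemma 2 with $I=1$, $L=L_a$, $\omega=1$ and $\Delta=\sigma+L_bM$. Take $E\ge P$ so large that all $\psi_j$ are supported in $E\mathbb B$. With the resulting $a$, $X$ and $z_j$, put
$$b(x,u)=-u+\sum_jb_j(x-z_j,u).$$
The summands have disjoint supports. So $b(\cdot,u)$ is $L_b$-Lipschitz and $\|b\|\le\Delta$.

At $z_j$, the reply $u=s$ to the disturbance $s$ leads to $z_{j+1}$. Hence the points $z_j$ form a set satisfying (2), and $K_S(X)\ne\emptyset$.

Now suppose that there is a nonempty RCIS for $c\mathbb B$ in $X+\eta\mathbb B$, and use the inputs that keep it invariant. Under $w=0$, the state enters $z_0+E\mathbb B$ by property 3. From then on, at the indices $j=0,\dots,J-1$, answer the input $u$ with $w=c\,\nu_j(u)$. We claim that the next state is $z_{j+1}+e_{j+1}$, where
$$e_{j+1}=\zeta_j-u+(L_br_j+c)\,\nu_j(u),\qquad\Phi(r_j)\le\|e_{j+1}\|\le P.$$
For $j=0$, the formula holds because $r_0=0$, $\zeta_0=0$, and $g_0$ and $b_0$ vanish. For $j\ge1$, it holds because the preceding bounds give $\psi_j(e_j)=1$. In each case the bounds follow from $\|e_{j+1}\|=\|\zeta_j-u\|+L_br_j+c$.

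Finally, $\psi_J(e_J)=1$, so $w=0$ leads to $z_{J+1}+Mt-u$. Since $\lambda(Mt-u)\ge M-\sigma>1+\eta$, this contradicts property 2. ∎

We say that *the graph algorithm with sample $S$ certifies $c\mathbb B$* if Definition 2 holds with $K_S(X)$ in place of $R_S(X)$ and Assumption 3 in place of Assumption 2.

**Corollary 3.** *Use the infinity norm, and let $n\ge2$, $L_a>1$ and $c>0$. If $L_b\ge1$, the graph algorithm does not certify $c\mathbb B$ with any finite sample. If $L_b<1$, put $\Lambda=L_a/(1-L_b)$. Then the graph algorithm with sample $S_q$ certifies $c\mathbb B$ if and only if*
$$c\le\frac1\Lambda\cdot\frac{q-\Lambda}{q-1},$$
*and in that case $r=q/(L_a(q-1))$ can be used in Theorem 4. For samples in $\mathbb B$, the least number of graphs is*
$$\left\lceil\frac{\Lambda(1-c)}{1-\Lambda c}\right\rceil^{\,n}$$
*when $c<1/\Lambda$, and no finite number suffices otherwise.*

*Proof.* Since $c>0$, the inequality $\Phi(r)\le r$ requires $L_b<1$. With $\rho=(1-L_b)r-c$, it is equivalent to
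$$\rho\ge0\quad\text{and}\quad\Lambda c\,\mathbb B+\Lambda\rho\,\mathbb B\subseteq S+\rho\,\mathbb B.$$
This is (3) with Lipschitz constant $\Lambda>1$ and $W=\Lambda c\,\mathbb B$, which was solved in the proof of Theorem 3. The stated $r$ corresponds to $\rho=1/(q-1)$ and the largest admissible $c$. It remains valid for smaller $c$, since $\Phi$ increases with $c$. ∎

## 4 Illustrative examples

The first two examples show that the loss in Theorem 3 also occurs in simple planar systems with box constraints. The third applies the results to the nonlinear example of [5]. All three use the infinity norm.

### 4.1 Example 1

For $1<L\le2$ and $0<\delta\le1$, consider the bilinear system
$$x_1^+=w_1,\qquad x_2^+=x_2+(L-1)x_1u_1+(2-L)\delta u_2+w_2,$$
with $X=U=[-1,1]^2$. It is $L$-Lipschitz in $x$.

At a point of $\delta S_2$, the inputs $u_1=-\operatorname{sign}(x_1x_2)$ and $u_2=-\operatorname{sign}(x_2)$ give $f(x,u)=0$. Hence $\delta S_2$ is an RCIS for the vertex sample $\delta S_2$, and the graph algorithm retains it.

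Under the constant disturbance $w=(0,c\delta)$, however, $x_1=0$ after one step. Thereafter $x_2$ changes by at least $(c-2+L)\delta$ per step. So for $c>2-L$ there is no nonempty bounded RCIS for $c\delta\mathbb B$, however small $\delta$ is.

For $L=2$, the system is
$$x_1^+=w_1,\qquad x_2^+=x_2+x_1u+w_2.$$
It passes the vertex test for every disturbance bound $\delta\le1$, yet it has no nonempty RCIS for any positive bound. Thus affine dependence on the disturbance does not by itself justify the use of vertices.

### 4.2 Example 2

Euler discretization with a short sampling time produces dynamics close to the identity. To examine this case, let $d(x_1)$ be the distance from $x_1$ to the $q$ values that define $S_q$. For $L>1$, consider the Lipschitz system
$$x_1^+=x_1+u_1+w_1,\qquad x_2^+=x_2+(L-1)\,d(x_1)+u_2+w_2,$$
with $X=U=[-1,1]^2$. Here $f(x,u)-x$ is $(L-1)$-Lipschitz in $x$. The input $u=-x$ makes $S_q$ an RCIS for $S_q$.

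Let $c>0$ and $h=\min\{c,1/(q-1)\}$. The set $\{d<h\}$ consists of disjoint open intervals of length $2h$, so it contains no closed interval of length $2c$. Whatever the input, a disturbance in $c\mathbb B$ can therefore achieve $d(x_1^+)\ge h$ with $w_2=c$. This drives $x_2$ to infinity whenever
$$c+(L-1)h>1.$$

For $q\ge L+1$, this happens for every $c>(q-L)/(q-1)$. So the grid constant of Theorem 3 is exact within this class as well. For the vertices, it happens for every $c>1/L$, which differs from $2-L$ by only $(L-1)^2/L$.

### 4.3 Example 3

The nonlinear example of [5] is
$$x^+=\begin{bmatrix}1&T\\T&1\end{bmatrix}x+T\left(0.9\begin{bmatrix}1\\1\end{bmatrix}+0.1\begin{bmatrix}1&0\\0&-4\end{bmatrix}x\right)u+Tw,$$
with $T=0.01$, $\|x\|\le4$, $|u|\le2$ and $\|w\|\le0.4$. The additive disturbance $Tw$ ranges over a box of radius $0.004$. Let $S$ be its four vertices.

Assumption 3 holds with $L_a=1.01$ and $L_b=0.008$. Corollary 3, with $q=2$ and after scaling, gives
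$$c=\frac{2\cdot0.992}{1.01}-1>0.964,\qquad r=0.004\cdot\frac{2}{1.01}<0.008.$$
Hence $K_S(X)+r\mathbb B$ is an RCIS, in the sense of Definition 1, for all disturbances $\|w\|\le0.385$. It lies in $\{\|x\|\le4.008\}$. For this system, four graphs account for more than 96% of the disturbance bound.

This statement concerns the limit of the algorithm with exact cell images. It does not cover the point sampling of cells, the finite stopping or the convex hull used for the figures in [5].

## 5 Concluding remarks

For systems with additive disturbances, dimension $n\ge2$ and Lipschitz constant $L>1$, one covering condition decides whether a sample certifies a disturbance set. For boxes in the infinity norm, it shows that uniform grids use the fewest points and that the vertices certify the fraction $2-L$ when this is positive. For the graph algorithm with inputs, when $L_a>1$ and $L_b<1$, the same bounds hold with $L$ replaced by $\Lambda=L_a/(1-L_b)$ and the fraction divided by $\Lambda$.

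The lower bounds are worst-case statements about samples that are the same at every state. They do not exclude smaller samples for systems with additional structure, such as linear or monotone systems. Two questions remain open. One is whether Corollary 3 is sharp for input affine systems with convex input sets. The other is where, between $2-L$ and $1/L$, the exact vertex fraction lies for dynamics close to the identity.
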